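# Self-Confirming Invariance Learning: A Sharp Half-Derivative Threshold for the Discovery–Augmentation Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-preserving structure discovery fits a controlled diffusion to a replay buffer, learns a generator from its determining equations, and writes transformed transitions back into the buffer. The generator therefore produces part of its own evidence. We ask whether this feedback corrects errors or confirms them. We answer the question for the small-step population limit of the loop, with generators drawn from any compact group of linear state–action transformations. Without replenishment by real data, the loop always converges, at a polynomial rate, to a model for which the learned structure is exact, whether or not the environment has any. With or without replenishment, its sensitivity to model error has a sharp threshold at **half a derivative**. A true structure survives every error that is small in the Sobolev norm of order 1/2, whereas discovery without feedback needs a full derivative. In every weaker Sobolev norm, an arbitrarily small reward error can lock in any periodic initial guess forever.

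## 1 Introduction

Transformations that preserve the optimal value let a reinforcement learning (RL) agent reuse one transition at many states. For controlled diffusions, Zhang, Yu and Lan [1] learn such transformations with VPSD-RL. The method repeatedly fits drift, diffusion and reward models, takes gradient steps on the residual of the determining equations, and augments transitions along the learned flow.

As the method is written [1, Algorithm 1 and Appendix A.1], augmented transitions enter the buffer from which the next model is fitted. The model is pushed toward the structure currently believed, and that belief is then tested against the model. The guarantees in [1] treat the stages separately. This leaves a basic question: *when a discovered structure supplies its own evidence, where does the process end, and when can its answer be trusted?*

Existing analyses do not cover this feedback. Lie-derivative discovery is studied for a fixed model [2], and augmentation for fixed transformations [3]. The closest guarantees for diffusions require a full derivative of model accuracy, in mean square in the proof of [1, Theorem B.4] and in $C^1$ in [4, Appendix H]. Stability results for retraining on self-generated data assume weak feedback or enough real data [5, 6]. The nearest equations we know come from image processing, where an image diffuses along its own direction of least variation [7, 8]. Our loop turns out to be a gradient flow, but the Łojasiewicz–Simon theorem [9] does not apply to it, because its Hessian has infinite-dimensional kernels and small divisors.

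We prove three results about the limiting dynamics. (1) Without replenishment, every trajectory has finite length and ends at an exact structure (Theorem 3.4). (2) Feedback lowers the accuracy required of the model from one derivative to one half (Section 4). (3) One half is optimal, and below it the loop can confirm an essentially arbitrary guess (Section 5). All three rest on one estimate. Without replenishment, the contribution $\Gamma$ of a frequency component $N$ of the model to the loss gradient satisfies
$$\int_0^\infty|\Gamma(N(t),\xi(t))|^2\,dt\le\tfrac12\|N(0)\|_{1/2}^4 .$$
The proofs also borrow two classical devices: resonant sublattices, as in Nekhoroshev's theory [10], and modulation along a group orbit, as in orbital stability theory [11].

## 2 Preliminaries

**Models and Transformations.** Let $G\subseteq SO(d)\times SO(m)$ be a closed connected group of dimension at least two and rank $n$. An element $\vartheta=(g,h)$ acts on state–action pairs by $(s,a)\mapsto(gs,ha)$. The replay distribution $\rho$ is a $G$-invariant, absolutely continuous probability measure with compact support.

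A *model* is a triple $F=(b,Q,r)$ of drift, diffusion matrix and reward. For fixed $\lambda_Q,\lambda_r>0$, models form a Hilbert space $\mathcal H$ with
$$\|F\|^2=\mathbb E_\rho\big[|b|^2+\lambda_Q\operatorname{tr}(Q^\top Q)+\lambda_r r^2\big].$$
If transitions $(s,a,s',r)$ follow $F$, then the augmented transitions $(gs,ha,gs',r)$ follow
$$(\vartheta F)(s,a)=(gb,\;gQg^\top,\;r)(g^{-1}s,h^{-1}a).$$
This is an orthogonal representation of $G$ on $\mathcal H$.

**Determining Residuals.** Give the Lie algebra $\mathfrak g$ an invariant inner product, with unit sphere $\mathbb S$. A generator $\xi=(X,Y)\in\mathfrak g$ acts by the skew-adjoint operator
$$\xi F=\tfrac{d}{d\alpha}\big|_{\alpha=0}e^{\alpha\xi}F=-(R_b,R_Q,R_r),$$
where $R_b,R_Q,R_r$ are the residuals of [1, Section 5]. The discovery loss is thus $\|\xi F\|^2$. We impose its normalization as the constraint $\xi\in\mathbb S$. The gradient $\Gamma(F,\xi)$ of $\frac12\|\xi F\|^2$ on $\mathbb S$ is given by
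$$\langle\Gamma(F,\xi),\zeta\rangle=\langle\xi F,\zeta F\rangle-\langle\xi,\zeta\rangle\|\xi F\|^2,\qquad\zeta\in\mathfrak g.\tag{1}$$
We call $\xi$ *exact* for $F$ if $\xi F=0$, and *periodic* if it generates a circle. Periodic generators are dense in $\mathbb S$.

**Regularity Along Orbits.** For an orthonormal basis $(e_i)$ of $\mathfrak g$, let $\Lambda=(-\sum_ie_i^2)^{1/2}$. This operator commutes with $G$, and by the Peter–Weyl theorem $\mathcal H$ is the orthogonal sum of its eigenspaces [12]. Let $\mathcal H^\sigma$ be the space with norm
$$\|F\|_\sigma=\|(1+\Lambda)^\sigma F\|,$$
which counts $\sigma$ derivatives along the orbits of $G$. Since $\sum_i\|e_iF\|^2=\|\Lambda F\|^2$, we have $\|\zeta F\|\le|\zeta|\,\|\Lambda F\|$.

We write $P_R$ for the spectral projection onto $\{\Lambda\le R\}$, and $P^\perp=I-P$ for any projection $P$. A model is *band-limited* if $F=P_RF$ for some $R$. Pairs $z=(F,\xi)$ carry the norm
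$$\|z\|^2=\|F\|^2+|\xi|^2/\eta,$$
where $\eta>0$ is the learning rate introduced below. The group acts orthogonally on pairs by $\vartheta z=(\vartheta F,\mathrm{Ad}_\vartheta\xi)$.

## 3 The Discovery–Augmentation Loop and Its Limit

We first write the loop as an evolution equation for the pair $(F,\xi)$. We then bound the influence that any part of the model can exert on the generator, and deduce convergence.

### 3.1 The Closed Loop

Let $F_0$ be the model fitted to the real data. The fitted coefficients are conditional expectations given $(s,a)$, so mixing buffers with marginal $\rho$ mixes their models.

In one round of step size $\tau$, buffer samples are moved by $e^{\alpha\xi}$, where $\alpha/\sqrt{2\tau}$ has a fixed bounded symmetric law of variance one. An atom at zero accounts for samples left unchanged. A fraction $\kappa\tau$ of the buffer is replenished from the real data, and the generator takes a gradient step:
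$$F\leftarrow(1-\kappa\tau)\,\mathbb E\,e^{\alpha\xi}F+\kappa\tau F_0,\qquad \xi\leftarrow\frac{\xi-\eta\tau\Gamma(F,\xi)}{|\xi-\eta\tau\Gamma(F,\xi)|}.$$
On band-limited models, $\mathbb Ee^{\alpha\xi}=I+\tau\xi^2+O(\tau^2)$. The update is therefore a first-order scheme for the following flow, which is the subject of all our theorems.

**Definition 3.1 (Discovery–augmentation loop).** For $\eta>0$ and $\kappa\ge0$, the loop started at $(F_0,\xi_0)\in\mathcal H^1\times\mathbb S$ is
$$\dot F=\xi^2F+\kappa(F_0-F),\qquad\dot\xi=-\eta\,\Gamma(F,\xi).\tag{2}$$
A solution has $F\in C([0,\infty);\mathcal H^1)$ and $\xi\in C^1([0,\infty);\mathbb S)$. The first equation is required to hold after applying each $P_R$.

Initial models always lie in $\mathcal H^1$, so that the loss is finite. Our estimates will be uniform in the $\mathcal H^1$ norm of the model *error*.

**Lemma 3.2 (Influence budget).** *Let $P$ be a spectral projection of $\Lambda$ and let $0\le\sigma\le1$. Along any solution, for $t,T\ge0$,*
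$$\|PF(t)\|_\sigma\le\|PF_0\|_\sigma,\qquad\int_t^{t+T}\|\xi PF\|_\sigma^2\le\tfrac{1+\kappa T}2\|PF_0\|_\sigma^2.\tag{3}$$
*Moreover $\Gamma(F,\xi)=\Gamma(PF,\xi)+\Gamma(P^\perp F,\xi)$, and*
$$\int_t^{t+T}|\Gamma(PF,\xi)|^2\le\tfrac{1+\kappa T}2\|PF_0\|_{1/2}^4.\tag{4}$$

A component pulls on the generator only while it violates the determining equations, and during that time augmentation erodes it. Inequality (4) shows that its total influence is controlled by half a derivative, although the loss involves a whole one.

**Theorem 3.3 (Existence and uniqueness).** *For every $(F_0,\xi_0)\in\mathcal H^1\times\mathbb S$, the loop has a unique solution on $[0,\infty)$.*

### 3.2 From Dissipation to Exact Structure

**Theorem 3.4 (The loop always ends at an exact structure).** *Let $\kappa=0$, $\frac12<\sigma\le1$ and $B\ge\max(1,\|F_0\|_\sigma)$. Put*
$$\nu=\frac{(2\sigma-1)^n}{4(n+1)^{n+1}}.$$
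*There is $C=C(G,\eta,\sigma)$ such that, for $t\ge1$,*
$$\|\xi(t)F(t)\|\le CBt^{-1/2-\nu},\qquad\operatorname{length}\big(z|_{[t,\infty)}\big)\le CBt^{-\nu}.$$
*The whole trajectory has length at most $\|\xi_0F_0\|+CB$. It converges to a pair $(F_\infty,\xi_\infty)$ with $\xi_\infty F_\infty=0$.*

No structure is assumed of $F_0$. A vanishing residual on the augmented buffer is therefore no evidence that the environment has a value-preserving structure.

The substance of the theorem is that $\nu>0$. The energy identity alone gives a residual of order $t^{-1/2}$, which would still allow the generator to wander forever.

## 4 Stability of the Loop under Model Error

We now compare runs started from a true model $F_*$ and from an estimate of it. The benchmark is *open-loop* discovery, in which $\xi$ follows the second equation of (2) while the model is held fixed.

### 4.1 Open-Loop Discovery Needs a Full Derivative

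**Proposition 4.1.** *Let $F_*\in\mathcal H^1$, let $0\le\sigma<1$, and let $\xi^\dagger\in\mathbb S$ be periodic. There are models $F^k\in\mathcal H^1$ with $\|F^k-F_*\|_\sigma\to0$ and the following property. From any initial guess with $\langle\xi_0,\xi^\dagger\rangle>0$, open-loop discovery on $F^k$ converges to a generator $\xi^k_\infty$, and $\xi^k_\infty\to\xi^\dagger$.*

This can happen even when the initial guess is exact for $F_*$.

### 4.2 Feedback Gains Half a Derivative

**Theorem 4.2 (Stability of every trajectory).** *Let $\kappa\ge0$ and $\frac12<\sigma\le1$. Let $z$ and $\hat z$ be solutions with initial models $F_*$ and $\hat F_0$. Suppose that $\|\hat F_0\|_\sigma\le B$ and $\delta=\|\hat z(0)-z(0)\|\le1$. Then*
$$\sup_{t\le T}\|\hat z(t)-z(t)\|\le C\delta^{2\sigma-1},\qquad C=C(\eta,\kappa,T,B,\|F_*\|_1).$$
*If $\kappa=0$, then also $\sup_{0\le t\le\infty}\|\hat z(t)-z(t)\|\to0$ as $\delta\to0$, uniformly over such $\hat z$.*

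The derivatives of the fitted model may diverge here. Near a true structure, stability extends to the endpoint $\sigma=\frac12$ and is Lipschitz for all time.

**Theorem 4.3 (True structure survives small half-derivative errors).** *Let $F_*\in\mathcal H^1$ and $\xi_*\in\mathbb S$ satisfy $\{\zeta:\zeta F_*=0\}=\mathbb R\xi_*$, and put $z_*=(F_*,\xi_*)$. There are $\delta_0,C>0$ such that the following holds whenever*
$$\delta:=\|F_0-F_*\|_{1/2}+\eta^{-1/2}|\xi_0-\xi_*|\le\delta_0 .$$

1. *If $\kappa>0$, then $\|z(t)-z_*\|\le C\delta$ for all $t\ge0$.*
2. *If $\kappa=0$, then $\operatorname{dist}(z(t),Gz_*)\le C\delta$ for all $t\ge0$, and $\xi_\infty$ is conjugate to $\xi_*$. In particular, $\xi_\infty=\xi_*$ when $G$ is abelian.*

In the second case the rotation frequencies of the true structure are recovered exactly, although the fitted model need not have any exact structure.

## 5 Self-Confirming Structure

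The mechanism behind Theorem 4.3 does not distinguish signal from error. An error of tiny amplitude can have a larger influence budget than the true model, and then the two exchange roles.

**Theorem 5.1 (Any periodic guess can be confirmed).** *Let $\kappa\ge0$, let $F_*\in\mathcal H^1$ be any model, and let $\xi_0\in\mathbb S$ be periodic. There are polynomial perturbations $N_k$ of the reward alone, with*
$$\sup_{\operatorname{supp}\rho}|N_k|\le Ck^{-1/2},\qquad\|N_k\|_\sigma\le Ck^{\sigma-1/2}\quad(0\le\sigma\le1),$$
*such that, for large $k$, the loop started at $(F_*+N_k,\xi_0)$ satisfies*
$$\sup_{t\ge0}|\xi^k(t)-\xi_0|\le Ck^{-1/4}.$$
*If $\kappa=0$, the final models $F^k_\infty$ converge in $\mathcal H$ to the average of $F_*$ over the circle generated by $\xi_0$.*

Replenishment does not release the generator. Without replenishment, the loop also deletes every part of the environment that contradicts the guess. In the example of Appendix A, that part is the entire effect of the actions.

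**Corollary 5.2 (Sharp threshold).** *Fix $G$, $\eta>0$, $\kappa\ge0$ and $\sigma\ge0$. The following statement is true if and only if $\sigma>\frac12$:*

> *For every $(F_*,\xi_0)\in\mathcal H^1\times\mathbb S$ and every sequence $F_0^k\in\mathcal H^1$ that is bounded in $\mathcal H^\sigma$ and tends to $F_*$ in $\mathcal H$, the loops started at $(F_0^k,\xi_0)$ converge locally uniformly in time to the loop started at $(F_*,\xi_0)$.*

## 6 Conclusion

We analyzed structure discovery and transition augmentation as one dynamical system. Feedback makes discovery tolerant of rough model errors, by exactly half a derivative. Beyond that threshold, the same feedback lets an arbitrarily small error impose a false structure. Without replenishment the residual vanishes in either case, so it can serve as a diagnostic only on a model fitted to unaugmented data. Appendix B discusses the scope of these results.

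## References

[1] Z. Zhang, F. X. Yu, T. Lan. Operator-guided invariance learning for continuous reinforcement learning. arXiv:2605.06500, 2026.

[2] S. E. Otto, N. Zolman, J. N. Kutz, S. L. Brunton. A unified framework to enforce, discover, and promote symmetry in machine learning. arXiv:2311.00212, 2023.

[3] S. Chen, E. Dobriban, J. H. Lee. A group-theoretic framework for data augmentation. *JMLR* 21, 2020.

[4] S. Liu, A. Gupta, S. Sinha, L. Mahadevan. LieStoNet: Learning Lie symmetries from spatiotemporal data for stochastic dynamical systems. arXiv:2608.01582, 2026.

[5] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.

[6] Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, G. Gidel. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.

[7] J. Weickert. Coherence-enhancing diffusion filtering. *Int. J. Comput. Vis.* 31, 1999.

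[8] G.-H. Cottet, M. El Ayyadi. A Volterra type model for image processing. *IEEE Trans. Image Process.* 7, 1998.

[9] L. Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. *Ann. of Math.* 118, 1983.

[10] N. N. Nekhoroshev. An exponential estimate of the time of stability of nearly-integrable Hamiltonian systems. *Russian Math. Surveys* 32, 1977.

[11] M. I. Weinstein. Lyapunov stability of ground states of nonlinear dispersive evolution equations. *Comm. Pure Appl. Math.* 39, 1986.

[12] T. Bröcker, T. tom Dieck. *Representations of Compact Lie Groups.* Springer, 1985.

## A Running Example: Planar Rotation

Take $ds_t=a_t\,dt+dW_t$ in the plane, with a smooth bounded reward depending only on $|s|$. Actions lie in the unit disk and are uniform under $\rho$. Let $G=SO(2)\times SO(2)$ rotate states and actions at independent speeds $\xi=(\omega_1,\omega_2)$. The true generator is $\xi_*=(1,1)/\sqrt2$. Set $\kappa=0$ and $c_0=\langle\xi_0,\xi_*\rangle>0$.

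The loop changes only the drift. It becomes $b=\chi(t)a$, with $\dot\chi=-(\omega_1-\omega_2)^2\chi$ and $\chi(0)=1$. Since $\xi_*F(t)=0$, equations (1) and (2) give
$$\tfrac d{dt}\langle\xi,\xi_*\rangle=\eta\langle\xi,\xi_*\rangle\|\xi F\|^2,\qquad\tfrac d{dt}\|F\|^2=-2\|\xi F\|^2.$$
As $\mathbb E_\rho|a|^2=\frac12$, the quantity $\langle\xi,\xi_*\rangle e^{\eta\chi^2/4}$ is conserved. By Theorem 3.4, either $\xi_\infty=\xi_*$ or $\chi_\infty=0$. Hence
$$\chi_\infty^2=\max\Big(0,\;1-\frac4\eta\log\frac1{c_0}\Big).$$

A good initial guess is therefore corrected at a small cost in modeled control gain. Now take a periodic guess $\xi_0\ne\xi_*$, as close to $\xi_*$ as desired. The average of the drift over its circle is zero. By Theorem 5.1, an arbitrarily small reward error makes the final drift arbitrarily small, so the buffer comes to report that actions do almost nothing.

## B Limitations

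The theorems concern the flow (2). It assumes population regression, one generator, a compact candidate group and an invariant replay distribution. The step size tends to zero before the frequency of the error tends to infinity, and we make no claim at a fixed step size. The errors in Theorem 5.1 are worst-case and depend on the initial guess, so random errors may behave better. The rates $\nu$ and $k^{-1/4}$ are not optimized. For $\kappa>0$ we do not prove that every trajectory converges.

## C Proofs

### C.1 Proof of Lemma 3.2

Let $F_j$ be the component of $F$ in the eigenspace of $\Lambda$ with eigenvalue $\Lambda_j$. Generators preserve this eigenspace and are bounded and skew on it. Thus
$$\tfrac12\tfrac d{dt}\|F_j\|^2+\|\xi F_j\|^2=\kappa\langle F_{0,j}-F_j,F_j\rangle\le\tfrac\kappa2\big(\|F_{0,j}\|^2-\|F_j\|^2\big).$$
It follows that $\|F_j(t)\|\le\|F_{0,j}\|$ and $\int_t^{t+T}\|\xi F_j\|^2\le\frac{1+\kappa T}2\|F_{0,j}\|^2$. Summing with weights $(1+\Lambda_j)^{2\sigma}$ gives (3). This step uses only the first equation of (2).

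The splitting of $\Gamma$ follows from (1) and orthogonality. For a unit vector $\zeta\perp\xi$, summing over the eigenspaces in the range of $P$ gives
$$|\langle\Gamma(PF,\xi),\zeta\rangle|\le\sum_j\Lambda_j\|\xi F_j\|\|F_j\|\le\|\xi PF\|_{1/2}\|PF\|_{1/2}.$$
Since $\Gamma\perp\xi$, this bounds $|\Gamma(PF,\xi)|$. Squaring, integrating and applying (3) gives (4). ∎

### C.2 Proof of Theorem 3.3

A *solution with forcing $f$* solves (2) with $\Gamma$ replaced by $\Gamma+f$, where $f$ is continuous and $f(t)\perp\xi(t)$. If $(F,\xi)$ is a solution, then $(PF,\xi)$ is a solution with forcing $\Gamma(P^\perp F,\xi)$.

**Lemma C.1 (Comparison).** *Let $(F,\xi)$ be a solution and $(\hat F,\hat\xi)$ a solution with forcing $f$. Put*
$$v=\hat F-F,\qquad q=\hat\xi-\xi,\qquad u=\hat\xi\hat F-\xi F,\qquad D=\|(v,q)\|.$$
*Then*
$$\begin{aligned}\tfrac12\tfrac d{dt}D^2={}&-\|u\|^2-\langle u,qv\rangle-2\langle\xi F,qv\rangle+\tfrac12|q|^2\big(\|\hat\xi\hat F\|^2+\|\xi F\|^2\big)\\&-\langle f,q\rangle+\kappa\langle v(0)-v,v\rangle.\end{aligned}\tag{5}$$
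*If both initial models have $\mathcal H^1$ norm at most $B$, then*
$$\sup_{[0,T]}D\le C(\eta,\kappa,T,B)\big(D(0)+\|f\|_{L^2(0,T)}\big).$$

*Proof.* We have $\hat\xi v=u-qF$ and $\xi v=u-q\hat F$. Apart from the $\kappa$ term, the derivative of $\frac12\|v\|^2$ is therefore
$$-\langle\hat\xi\hat F,\hat\xi v\rangle+\langle\xi F,\xi v\rangle=-\|u\|^2+\langle u,qF\rangle-\langle\xi F,qv\rangle.$$
This is justified by applying $P_R$, integrating in time and letting $R\to\infty$.

Next, $\langle\hat\xi,q\rangle=-\langle\xi,q\rangle=\frac12|q|^2$. By (1), the derivative of $|q|^2/2\eta$ is
$$-\langle u,q\hat F\rangle-\langle\xi F,qv\rangle+\tfrac12|q|^2\big(\|\hat\xi\hat F\|^2+\|\xi F\|^2\big)-\langle f,q\rangle.$$
Adding the two expressions gives (5).

By (3), $-\|u\|^2-\langle u,qv\rangle\le\frac14\|qv\|^2\le B^2|q|^2$. By skewness, $|\langle\xi F,qv\rangle|\le|q|\,\|\xi F\|_1\|v\|$. Hence
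$$\tfrac d{dt}D^2\le C(1+\|\xi F\|_1)D^2+|f|^2+\kappa D(0)^2.$$
The function $\|\xi F\|_1$ is bounded in $L^2(0,T)$ by (3), so Grönwall's inequality applies. ∎

Uniqueness follows at once from the lemma. For the initial model $P_RF_0$, the system (2) is a polynomial ODE on $P_R\mathcal H\times\mathbb S$, and its solution $z^R$ is global by (3). By Lemma C.1, $z^R$ converges locally uniformly as $R\to\infty$.

The convergence also holds in $\mathcal H^1$, because $\|P_L^\perp F^R(t)\|_1\le\|P_L^\perp F_0\|_1$ for every $L$. Since $\Gamma$ is continuous on $\mathcal H^1\times\mathbb S$, the limit solves (2). ∎

### C.3 Proof of Theorem 3.4

By the approximation in C.2 and lower semicontinuity of length, it suffices to prove the estimates for band-limited $F_0$. With $E=\frac12\|\xi F\|^2$,
$$-\dot E=\|\xi^2F\|^2+\eta|\Gamma|^2=\|\dot z\|^2,\qquad\tfrac d{dt}\|F\|^2=-4E.\tag{6}$$
So $E$ is nonincreasing, and $E(t)\le B^2/4t$.

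**Choosing a good time.** Fix $t\ge1$. By (3) and (6), the quantity
$$t^2\big(\|\xi^2F\|^2+\eta|\Gamma|^2\big)+t\|\xi F\|_\sigma^2$$
has mean at most $B^2$ over $[t,2t]$. We work at a time $t'\in[t,2t]$ where it is at most $B^2$.

Choose a maximal torus whose Lie algebra $\mathfrak t$ contains $\xi=\xi(t')$. In the complexification of $\mathcal H$, decompose $F=\sum_wF_w$, where $\zeta F_w=i\langle w,\zeta\rangle F_w$ for $\zeta\in\mathfrak t$. The weights $w$ lie in a lattice in $\mathfrak t$. All maximal tori are conjugate, so the isometry class of this lattice depends only on $G$. On the weight space of $w$ we have $\Lambda\ge|w|$.

Set $a_w=\|F_w\|^2/B^2$ and $x_w=\sqrt t\,\langle w,\xi\rangle$. By (3) and the choice of $t'$,
$$\sum a_w|w|^{2\sigma}\le1,\qquad\sum a_wx_w^2(1+|w|)^{2\sigma}\le1,\qquad\sum a_wx_w^4\le1.\tag{7}$$
By (1), for every $p\in\mathfrak t$,
$$\Big|\sum a_wx_w\langle w,p\rangle\Big|\le\frac{\sqrt t}{B^2}\big(|\Gamma|+\|\xi F\|^2\big)|p|\le Ct^{-1/2}|p|.\tag{8}$$

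**Tail bounds.** Put $\gamma=2\sigma-1\in(0,1]$. For $R\ge1$, let $\Omega(R)$ be the set of lattice points with $|w|\le R$ and $|x_w|\le R$. Then
$$\sum_{w\notin\Omega(R)}a_wx_w^2\le2R^{-\gamma},\qquad\sum_{w\notin\Omega(R)}a_w|x_w||w|\le2R^{-\gamma}.\tag{9}$$
Indeed, (7) bounds the first sum by $R^{-2\sigma}+R^{-2}$. For the second, combine (7) with
$$|x_w||w|\le\tfrac12R^{-\gamma}(1+x_w^2)|w|^{2\sigma}\ \text{ if }|w|>R,\qquad|x_w||w|\le R^{-1}x_w^2|w|\ \text{ if }|x_w|>R.$$

**A gap between resonant scales.** Let $K=(n+1)/\gamma$, $R_0=t^{2\nu}$ and $R_{j+1}=R_j^K$. The definition of $\nu$ gives $R_n^{n+1}=t^{1/2}$.

The spans of $\Omega(R_0),\dots,\Omega(R_{n+1})$ are $n+2$ nested subspaces of an $n$-dimensional space. Hence $\Omega(R_j)$ and $\Omega(R_{j+1})$ have the same span $W$ for some $j\le n$. Let $p$ be the orthogonal projection of $\sqrt t\,\xi$ onto $W$, so that $\langle w,p\rangle=x_w$ for weights $w\in W$.

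We claim that $|p|\le CR_j^n$. This is clear if $W=0$. Otherwise choose a basis $w_1,\dots,w_l\in\Omega(R_j)$ of $W$. Its exterior product is a nonzero point of a fixed lattice, so it has norm at least some $c_G>0$. By Cramer's rule, the dual basis vectors have norm at most $R_j^{l-1}/c_G$. The coordinates of $p$ in the dual basis are the numbers $x_{w_i}$, which proves the claim.

Every weight outside $W$ lies outside $\Omega(R_{j+1})$. So (8) and (9) give
$$\sum_{w\in W}a_wx_w^2=\sum_wa_wx_w\langle w,p\rangle-\sum_{w\notin W}a_wx_w\langle w,p\rangle\le CR_j^n\big(t^{-1/2}+R_j^{-n-1}\big)\le\frac C{R_0}.$$
Also $\sum_{w\notin W}a_wx_w^2\le2/R_0$ by (9). Since $\sum_w a_wx_w^2=2tE(t')/B^2$, we obtain
$$E(2t)\le E(t')\le CB^2t^{-1-2\nu}.$$

**Finite length.** Combining this with $E(t)\le B^2/4t$ on $[1,2]$ proves the residual bound for all $t\ge1$. By (6) and Cauchy–Schwarz, the length on $[t,2t]$ is at most $\sqrt{tE(t)}\le CBt^{-\nu}$. Summing over dyadic intervals gives the bound on $[t,\infty)$. The length on $[0,1]$ is at most $\sqrt{E(0)}$.

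For general $F_0$, finite length gives a limit, and $F_\infty\in\mathcal H^1$ by (3). Finally, $\xi_\infty P_RF_\infty=\lim_{t\to\infty}P_R\xi(t)F(t)=0$ for every $R$. ∎

### C.4 Proof of Proposition 4.1

**Lemma C.2 (Oscillating invariants).** *Let $\xi^\dagger\in\mathbb S$ be periodic. There are $c_1,C_1>0$ and models $\psi_k=(0,0,r_k)$, where $r_k$ is a polynomial with $|r_k|\le1$ on $\operatorname{supp}\rho$, such that for large $k$*
$$\xi^\dagger\psi_k=0,\qquad\|\psi_k\|\le C_1,\qquad P_{C_1k}\psi_k=\psi_k,\qquad\|\zeta\psi_k\|\ge2c_1k|\zeta|\quad(\zeta\perp\xi^\dagger).$$

*Proof.* Choose orthonormal coordinates on $\mathbb R^{d+m}$ in which the flow of $\xi^\dagger$ fixes real coordinates $y_i$ and rotates complex coordinates $Z_j$ at speeds proportional to positive integers $n_j$. Consider the homogeneous invariants
$$y_i,\qquad|Z_j|^2,\qquad\operatorname{Re}\big(Z_i^{n_j}\bar Z_j^{n_i}\big).$$
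A skew matrix annihilating the first two families fixes the $y_i$ and rotates each $Z_j$ at some speed $\omega_j$. If it also annihilates the third, then $\omega_in_j=\omega_jn_i$, so it is a multiple of $\xi^\dagger$.

Multiply these invariants by powers of $|s|^2+|a|^2$ to make their degrees distinct, add them, and rescale. This gives a polynomial $\phi$ with $|\phi|\le\frac12$ on $\operatorname{supp}\rho$, such that $\zeta\phi=0$ exactly when $\zeta\in\mathbb R\xi^\dagger$.

Let $r_k=\cos(k\arccos\phi)$, the $k$-th Chebyshev polynomial of $\phi$. On polynomials of degree at most $k\deg\phi$, each unit generator is skew with eigenvalues $O(k)$. This gives the band limit.

The law of the nonconstant polynomial $\phi$ under $\rho$ is absolutely continuous. The Riemann–Lebesgue lemma therefore yields
$$\frac{\|\zeta\psi_k\|^2}{k^2}=\lambda_r\,\mathbb E_\rho\frac{\sin^2(k\arccos\phi)\,(\zeta\phi)^2}{1-\phi^2}\;\longrightarrow\;\frac{\lambda_r}2\,\mathbb E_\rho\frac{(\zeta\phi)^2}{1-\phi^2}.$$
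The limit is a positive definite quadratic form on $(\xi^\dagger)^\perp$, which gives the lower bound. ∎

To prove the proposition, fix $\theta\in(\sigma,1)$ and put $F^k=F_*+k^{-\theta}\psi_k$. Then $\|F^k-F_*\|_\sigma\le Ck^{\sigma-\theta}\to0$. For a unit vector $\zeta$ with component $\zeta^\perp$ orthogonal to $\xi^\dagger$,
$$\|\zeta F^k\|\ge2c_1k^{1-\theta}|\zeta^\perp|-\|F_*\|_1,\qquad\text{while}\qquad\|\xi^\dagger F^k\|\le\|F_*\|_1.$$
Let $S_k$ be the matrix of the form $\zeta\mapsto\|\zeta F^k\|^2$. These bounds show that, for large $k$, its least eigenvalue is simple, with a unit eigenvector tending to $\xi^\dagger$. The open-loop trajectory is the normalization of $e^{-\eta tS_k}\xi_0$. For large $k$ it converges to that eigenvector. ∎

### C.5 Proof of Theorem 4.2

Assume $\delta>0$ and let $R=1/\delta$. Then $\|P_R\hat F_0\|_1\le\|F_*\|_1+2$. By (3), both $\|P_R\hat F_0-F_*\|$ and $\|P_R^\perp\hat F(t)\|$ are at most $\delta(1+\|F_*\|_1)$.

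The pair $(P_R\hat F,\hat\xi)$ is a solution with forcing $f=\Gamma(P_R^\perp\hat F,\hat\xi)$. By (4),
$$\|f\|_{L^2(0,T)}\le C\|P_R^\perp\hat F_0\|_{1/2}^2\le CB^2\delta^{2\sigma-1}.$$
Lemma C.1 now gives the first claim.

If $\kappa=0$, Theorem 3.4 shows that both solutions move by at most $C(1+B+\|F_*\|_1)T^{-\nu}$ after time $T\ge1$. Letting $\delta\to0$ and then $T\to\infty$ gives the second claim. ∎

### C.6 Proof of Theorem 4.3

The next lemma is used twice. Here $A$ will be the true model, truncated in frequency. In C.7 it will be the error.

**Lemma C.3 (Capture).** *Let $R_G=\max_{|\zeta|=|\zeta'|=1}|[\zeta,\zeta']|$ and $\mu_0>0$. There are $c,C>0$, depending only on $G,\eta,\kappa,\mu_0$, with the following property.*

*Let $P\le P_R$ be a spectral projection of $\Lambda$, where $R\ge\max(1,R_G)$. Let $A\in P\mathcal H$, $\xi_*\in\mathbb S$ and $\mu\ge\mu_0$ satisfy*
$$\xi_*A=0,\qquad\|\zeta A\|\ge\mu|\zeta|\quad(\zeta\perp\xi_*).$$
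*For a solution of (2), write $y=(PF,\xi)$, $y_*=(A,\xi_*)$ and $D_0=\|y(0)-y_*\|$. Suppose that*
$$\Theta:=D_0+\mu^{-1}\|P^\perp F_0\|_{1/2}^2\le c\min(\mu/R,1).$$
*Then there is a path $\vartheta(t)$ in $G$ with $\|\vartheta(t)^{-1}y(t)-y_*\|\le C\Theta$ for all $t\ge0$. If $\kappa>0$, one can take $\vartheta\equiv e$. If $\kappa=0$ and the trajectory has length $\ell$, then*
$$\operatorname{dist}(\vartheta(0),e)+\int_0^\infty|\dot\vartheta|\le\frac{2(D_0+\ell)}\mu,\qquad|\mathrm{Ad}_{\vartheta}^{-1}\xi-\xi_*|\le\frac4\mu\|\xi F\|.\tag{10}$$

*Proof.* With $\vartheta$ to be specified below, write
$$\vartheta^{-1}y-y_*=(v,q),\qquad D=\|(v,q)\|,\qquad u=(\xi_*+q)(A+v).$$
Then $\|u\|=\|\xi PF\|$. Let $f=\mathrm{Ad}_\vartheta^{-1}\Gamma(P^\perp F,\xi)$.

We work on the maximal interval on which $D<\epsilon\min(\mu/R,\eta^{-1/2})$, for a small constant $\epsilon\le1/10$. We shall show that $D\le C\Theta$ there. For small $c$, continuity then forces the interval to be $[0,\infty)$.

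On this interval $|q|\le\epsilon$. Since $\langle q,\xi_*\rangle=-\frac12|q|^2$, the component of $q$ orthogonal to $\xi_*$ has norm at least $|q|/2$. Hence
$$\mu|q|\le2\|qA\|,\qquad\|qv\|\le R|q|D\le2\epsilon\|qA\|.\tag{11}$$
Pairing $u=qA+\xi_*v+qv$ with $qA$ gives
$$\tfrac12\|qA\|^2\le\|u\|\,\|qA\|+\langle v,\xi_*qA\rangle,\qquad\text{where }\xi_*qA=[\xi_*,q]A.\tag{12}$$

**The case $\kappa>0$.** Take $\vartheta\equiv e$. The pair $y_*$ is a stationary solution, so (5) reads
$$\tfrac12\tfrac d{dt}D^2=-\big(1-\tfrac12|q|^2\big)\|u\|^2-\langle u,qv\rangle-\langle f,q\rangle+\kappa\langle v(0)-v,v\rangle.\tag{13}$$

On the finite-dimensional space $\mathfrak gA$, the operator $\xi_*$ is skew and is a quotient of $\mathrm{ad}_{\xi_*}$. Its eigenvalues there, and hence its norm, are bounded by $R_G$. Thus (12) gives $\|qA\|\le2\|u\|+2R_G\|v\|$.

Put $J^2=\|u\|^2+\|v\|^2$. By (11), $\mu|q|\le CJ$ and $\|qv\|\le C\epsilon J$. As $\mu\ge\mu_0$, also $D\le CJ$. For small $\epsilon$, (13) and Young's inequality now give
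$$\tfrac d{dt}D^2\le-c'D^2+C\big(\mu^{-2}|f|^2+D_0^2\big),\qquad c'>0.$$
By (4), the integral of $|f|^2$ over any unit interval is at most $C\|P^\perp F_0\|_{1/2}^4$. Integrating gives $D\le C\Theta$.

**The case $\kappa=0$.** Extend $y$ to $[-1,0]$ by the straight segment from $y_*$ to $y(0)$. Put $\tilde y=\vartheta^{-1}y$ and solve $\dot\vartheta=\vartheta\omega$ with $\vartheta(-1)=e$, where $\omega\perp\xi_*$ is defined by
$$\langle\omega\tilde y,\zeta y_*\rangle=\langle\vartheta^{-1}\dot y,\zeta y_*\rangle\qquad\text{for all }\zeta\perp\xi_*.$$
This linear system is nonsingular while $D\le\mu/2R$, because
$$\langle\omega\tilde y,\omega y_*\rangle\ge\|\omega y_*\|^2-RD|\omega|\,\|\omega y_*\|\ge\tfrac12\|\omega y_*\|^2.$$
The same inequality gives $|\omega|\le2\|\dot y\|/\mu$, and hence the first bound in (10).

Since $\dot{\tilde y}=\vartheta^{-1}\dot y-\omega\tilde y$ and $\xi_*y_*=0$, the construction keeps $\tilde y-y_*$ orthogonal to $\mathfrak gy_*$. Together with skewness, this gives $\langle\omega\tilde y,\tilde y-y_*\rangle=0$. Therefore
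$$\tfrac12\tfrac d{dt}D^2=\langle\vartheta^{-1}\dot y,\tilde y-y_*\rangle.$$
On $[-1,0]$ this yields $D\le D_0$. For $t\ge0$ it yields (13) with $\kappa=0$, because the vector field in (2) is $G$-equivariant.

Now apply the orthogonality with $\zeta=[\xi_*,q]$:
$$\langle v,\zeta A\rangle=-\eta^{-1}\langle q,[\zeta,\xi_*]\rangle=-\eta^{-1}|\zeta|^2\le0.$$
So (12) gives $\|qA\|\le2\|u\|$. By (11), $\mu|q|\le4\|u\|$, which proves the second bound in (10), and $\|qv\|\le4\epsilon\|u\|$. Substituting in (13),
$$\tfrac12\tfrac d{dt}D^2\le-\tfrac12\|u\|^2+4\mu^{-1}|f|\,\|u\|\le8\mu^{-2}|f|^2.$$
By (4), $D^2\le D_0^2+8\mu^{-2}\|P^\perp F_0\|_{1/2}^4\le8\Theta^2$. ∎

To prove Theorem 4.3, assume $\delta>0$. Let $2\mu>0$ be the minimum of $\|\zeta F_*\|$ over unit vectors $\zeta\perp\xi_*$. We apply the lemma with
$$\mu_0=\mu,\qquad R=\frac{c\mu}{2\delta},\qquad P=P_R,\qquad A=P_RF_*.$$
As $\delta\to0$ we have $\|P_R^\perp F_*\|_1\to0$, so the hypotheses on $A$ hold for small $\delta$. Moreover $D_0\le\delta$, and
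$$\|P_R^\perp F_0\|_{1/2}^2\le2\delta^2+2R^{-1}\|P_R^\perp F_*\|_1^2=o(\delta).$$
For small $\delta$ we thus have $\Theta\le2\delta=c\mu/R\le c$, and the lemma applies.

By (3), the omitted components satisfy $\|P_R^\perp F(t)\|+\|P_R^\perp F_*\|\le C\delta$. This proves both distance bounds. If $\kappa=0$, then (10) and Theorem 3.4 show that the distance from $\xi(t)$ to the compact conjugacy class of $\xi_*$ tends to zero. ∎

### C.7 Proof of Theorem 5.1

Take $\psi_k$ from Lemma C.2 with $\xi^\dagger=\xi_0$. For a constant $M\ge\max(1,C_1/c_1)$ to be chosen, and for $k\ge M$, set
$$N_k=(M/k)^{1/2}\psi_k,\qquad F_0=F_*+N_k.$$
The stated bounds on $N_k$ follow from Lemma C.2.

**The error captures the generator.** Let $R=C_1k$, let $P$ be the projection onto $\{k/M<\Lambda\le R\}$, and let $A=PN_k$. Then $\xi_0A=0$. For a unit vector $\zeta\perp\xi_0$,
$$\|\zeta A\|\ge(2c_1-C_1/M)\sqrt{Mk}\ge c_1\sqrt{Mk}=:\mu.$$
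In the notation of Lemma C.3, with $\xi_*=\xi_0$ and $\mu_0=1$,
$$D_0=\|PF_*\|\le M\|F_*\|_1/k,\qquad\|P^\perp F_0\|_{1/2}^2\le2\|F_*\|_{1/2}^2+4C_1^2.$$
Since $\mu/R=(c_1/C_1)\sqrt{M/k}$, it follows that
$$\frac{\Theta}{\mu/R}\le C'\Big(\sqrt{M/k}+\frac1M\Big),$$
where $C'$ is independent of $M$ and $k$. Fix $M$ so large that $C'/M\le c/2$. Lemma C.3 then applies for all large $k$, with $\Theta=O(k^{-1/2})$. This finishes the case $\kappa>0$.

If $\kappa=0$, Theorem 3.4 with $\sigma=\frac34$ gives
$$\ell\le\|\xi_0F_*\|+C(1+\|F_0\|_{3/4})=O(k^{1/4}).$$
As $\mu$ is of order $k^{1/2}$, (10) shows that $\vartheta$ has length $O(k^{-1/4})$ and stays within $O(k^{-1/4})$ of $e$. Hence $\sup_t|\xi(t)-\xi_0|=O(k^{-1/4})$.

**The final model.** Let $\kappa=0$, and let $\Pi$ denote averaging over the circle generated by $\xi_0$. Then $\Pi\xi_0=0$. Fix $L$ and put $\tilde F=\vartheta^{-1}P_LF$, so that
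$$\dot{\tilde F}=(\xi_0+q)^2\tilde F-\omega\tilde F.$$
By (10),
$$\|\Pi\dot{\tilde F}\|\le L|q|\,\|\xi F\|+L|\omega|\,\|F_0\|\le4L\mu^{-1}\|\xi F\|^2+L|\omega|\,\|F_0\|.$$
By (3) and (10), the integral of the right side over $[0,\infty)$ tends to zero as $k\to\infty$. Since $\vartheta\to e$ uniformly and $N_k\to0$, we get $\Pi P_LF^k_\infty\to\Pi P_LF_*$.

Next, $\xi_0P_LF_\infty^k=(\xi_0-\xi^k_\infty)P_LF_\infty^k\to0$. The nonzero spectrum of a periodic generator is bounded away from zero, so $(I-\Pi)P_LF_\infty^k\to0$.

Finally, (3) gives $\|P_L^\perp F^k_\infty\|\le\|P_L^\perp F_*\|+\|N_k\|$. Letting $k\to\infty$ and then $L\to\infty$ yields $F_\infty^k\to\Pi F_*$. ∎

### C.8 Proof of Corollary 5.2

For $\sigma>\frac12$, apply Theorem 4.2 with exponent $\min(\sigma,1)$.

For $\sigma\le\frac12$, let $F_*$ be one of the models of Lemma C.2. The loss $\|\xi F_*\|^2$ is not constant on the connected sphere $\mathbb S$. By density, there is a periodic $\xi_0$ with $\Gamma(F_*,\xi_0)\ne0$. The generator of the loop started at $(F_*,\xi_0)$ is therefore not constant in time.

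The models $F_*+N_k$ of Theorem 5.1 are bounded in $\mathcal H^\sigma$ and tend to $F_*$ in $\mathcal H$, but their generators converge uniformly to the constant $\xi_0$. So the statement fails. ∎
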